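# Exactly monotone policy gradient methods

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement learning; Policy gradient; Monotonic improvement; Saddle point; Second-order stationary point

## Abstract

Analyses of saddle-escaping policy gradient methods rely on the expected return rising from one iterate to the next. With sampled trajectories, this is normally true only up to an error term. We ask when the error term can be removed: when does a finite-sample update within a given policy class never lower the expected return, in any unknown discounted Markov decision process (MDP)? We answer this for finite state and action spaces and every policy class satisfying a nondegeneracy condition. Such an update can gain whenever a gain is available if and only if no MDP makes the current policy a suboptimal local maximum. Saddle points, of whatever order, are therefore no obstacle. Under this condition, the proposal of any other algorithm can be screened to accuracy $\epsilon$, with no expected loss, using $\mathcal O(\epsilon^{-2}\log(1/\delta))$ trajectories. For state-wise Gibbs policies with unit-norm features, we give an explicit update that uses one trajectory, computes no Hessian, and is monotone for every step size. Its expected gain dominates the squared norms of both the gradient and the Hessian. In contrast, with a fixed finite horizon, the only monotone update of a stationary policy is the one that never moves.

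## 1. Introduction

Policy gradient methods, beginning with REINFORCE [1], improve a parameterized policy using trajectories from an unknown environment. The expected return is not concave, so a point with a small gradient may be a saddle. A line of work therefore seeks second-order stationary points (SOSPs) [2,3].

Wang, Wang and Zheng [4] proposed SCR-PG for this purpose. It runs a variance-reduced first-order subroutine and calls a cubic-regularized subroutine only when the gradient is small. Its stated sample complexity is $\widetilde{\mathcal O}(\epsilon^{-3.5})$, and later methods reach $\widetilde{\mathcal O}(\epsilon^{-3})$ [5,6].

The analysis of SCR-PG contains an unusually strong assertion. Lemma 4 of [4] states that the first-order subroutine never decreases the expected return, with no error term. The derivation removes the sampling error by letting the accuracy tend to zero. However, the batch size depends on that accuracy, so the error remains for any finite batch.

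The asserted property is attractive in its own right. It would make the returns of the iterates a submartingale, so that stopping at any time would be no worse on average than not training. This leads to our question: *for which policy classes can an update computed from finitely many samples be exactly monotone in expectation, and can it also leave saddle points?*

### 1.1. Main contributions

**A Characterization.** We show that local maxima are the only obstruction (Theorem 1). If no MDP makes the current policy a suboptimal local maximum, then a single update, with no knowledge of transitions or rewards, gains a constant times the squared optimality gap in every MDP. The proposal of any other algorithm can then be used without expected loss (Corollary 1).

**A New Algorithm.** For Gibbs policies with one parameter block per state and unit-norm features, we introduce the Last-Action Policy Gradient (LA-PG) method. Its expected gain is exactly a weighted sum of variances, and it controls both the gradient and the Hessian (Theorem 2). Both are at most $\epsilon$ after $\mathcal O(\epsilon^{-2})$ trajectories (Corollary 2).

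**Impossibility Results.** With noisy rewards and the truncated horizon used in [4], every monotone update is trivial. We also give a second-order test under which all monotone updates with short steps are trivial (Theorem 3).

### 1.2. Related work

**Safe Policy Improvement.** Conservative policy iteration [7] and the idealized form of TRPO [8] improve monotonically when advantages are known accurately enough. Sample-based methods guarantee improvement with high probability [9,10]. Their failure events can make the expected change negative, which we do not allow.

**Exact Improvement in Expectation.** For one state, our requirement is the absolute expediency of learning automata [11,12]. The standard example is the linear reward-inaction scheme, which also works in common-payoff games [13]. These results use the linearity of the payoff in each action distribution, and this fails when states are revisited or the policy is nonlinearly parameterized. The extension to Markov chains in [14] gives near-optimality for small step sizes.

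The closest modern results are due to Mei et al. They obtain submartingales for tabular softmax bandits with step sizes that depend on the unknown rewards [15,16], and monotone updates in MDPs given the true value functions [15]. Our updates need neither. We know of no earlier characterization for parameterized classes in unknown MDPs.

**Techniques Borrowed.** Updating only after a success is the reward-inaction idea. Geometric horizons are used as in [2]. The Gaussian step of LA-PG is a step of stochastic localization [17] in its Bayesian form [18]. Exact sampling with probabilities that are rational functions of an unknown distribution follows the Bernoulli factories of [19,20].

### 1.3. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. We write $\Sigma\succeq0$ when $\Sigma$ is positive semidefinite, and abbreviate $J(\pi_\theta)$ to $J(\theta)$.

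## 2. Preliminaries

**Markov Decision Process.** Fix finite sets $\mathcal S$ and $\mathcal A$ with $|\mathcal A|\ge2$, a discount $\gamma\in(0,1)$, and an initial distribution $\rho$ with $\rho_{\min}=\min_s\rho(s)>0$. An MDP is a pair $(P,r)$ of an unknown transition kernel and unknown mean rewards $r(s,a)\in[0,1]$. Observed rewards are Bernoulli. Any reward in $[0,1]$ can be randomly rounded to this form, so our algorithms cover all bounded rewards. Policies are stationary.

Let $T$ be an independent geometric time, with $\mathbb P(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$. An *episode* is a trajectory stopped at time $T$, and $X$ denotes its final reward. The normalized return is

$$J(\pi)=\mathbb E[X]=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t),$$

and $J^*$ is its maximum over all policies. Put $V^\pi(s)=\mathbb E[X\mid s_0=s]$, $Q^\pi(s,a)=\mathbb E[X\mid s_0=s,a_0=a]$ and $A^\pi=Q^\pi-V^\pi$. Let $\mu^\pi$ be the law of $(s_T,a_T)$. Its state marginal satisfies $\mu^\pi(s)\ge(1-\gamma)\rho(s)$. The performance difference lemma [7] states that

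$$J(\pi')-J(\pi)=\frac{\langle\mu^{\pi'},A^\pi\rangle}{1-\gamma}.\tag{1}$$

Throughout, the current policy $\pi$ gives positive probability to every action. Since $\sum_a\pi(a|s)A^\pi(s,a)=0$, a nonzero $A^\pi$ has a positive entry. Applying (1) to a change at that one state gives

$$J(\pi)=J^*\iff A^\pi=0.\tag{2}$$

**Monotone Updates.** An *update* of $\pi$ is a randomized procedure that does not know $(P,r)$. It may start trajectories from $\rho$, choose actions freely, and observe states and rewards. It stops after almost surely finitely many transitions and returns a policy $\pi'$. Its *gain* is

$$\Gamma=\mathbb E[J(\pi')]-J(\pi).$$

The update is *monotone* if $\Gamma\ge0$ in every MDP.

**Traps.** Let $\Pi$ be any set of policies containing $\pi$. The main example is $\pi=\pi_\theta$ with the ball $\Pi=\{\pi_{\theta'}:\|\theta'-\theta\|\le R\}$. We call $\pi$ a *trap* in a given MDP if it maximizes $J$ over $\Pi$ and $J(\pi)<J^*$. A saddle point is never a trap, even if many derivatives vanish there.

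## 3. Methodology

Our general construction uses a subroutine Steer$(s,a,\pm)$. It returns a random policy in $\Pi$ with gain exactly $\pm c_0A^\pi(s,a)$ in every MDP, where $c_0>0$ is a known constant. Lemma 2 constructs it whenever $\pi$ is never a trap.

Algorithm 1 uses Steer to screen a candidate $\widehat\pi$, such as the output of SCR-PG. A statistical test sometimes accepts a slightly worse candidate. To pay for these errors, the algorithm occasionally makes a move whose expected effect is opposite to that of the candidate.

**Algorithm 1** Hedged Acceptance

> **Input:** policies $\pi,\widehat\pi$, accuracy $\epsilon$, sample size $n$.
> 1. Set $\alpha_0=\mathbb P\big(\mathrm{Bin}(n,\frac12)\ge n(\frac12+\frac\epsilon4)\big)$ and $\beta=\alpha_0/(\alpha_0+c_0(1-\gamma))$.
> 2. With probability $\beta$, run one episode of $\widehat\pi$ and **return** Steer$(s_T,a_T,-)$.
> 3. Otherwise generate $n$ independent bits. Each is, with equal probability, $X$ from an episode of $\widehat\pi$ or $1-X$ from an episode of $\pi$.
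> 4. **Return** $\widehat\pi$ if their mean is at least $\frac12+\frac\epsilon4$, and $\pi$ otherwise.

Our second method is explicit. It applies to the Gibbs policies

$$\pi_\theta(a|s)\propto\exp\langle\theta_s,\phi(s,a)\rangle,\qquad\theta=(\theta_s)_{s\in\mathcal S},\quad\theta_s\in\mathbb R^k.\tag{3}$$

**Algorithm 2** Last-Action Policy Gradient (LA-PG)

> **Input:** $\theta^0$, step size $\eta>0$, number of iterations $K$.
>
> For $j=0,\dots,K-1$:
> 1. Draw independent copies $T_1,T_2$ of $T$, and run $\pi_{\theta^j}$ until time $T_1+T_2$.
> 2. Let $s=s_{T_1}$, let $a$ be the **last** action taken at $s$, and let $X$ be the final reward.
> 3. Draw $\zeta\sim\mathcal N(0,I_k)$ and set $\theta^{j+1}_s=\theta^j_s+X\big(\eta\,\phi(s,a)+\sqrt\eta\,\zeta\big)$. Leave the other blocks unchanged.
>
> **Output:** $\theta^j$ with $j$ uniform on $\{0,\dots,K-1\}$.

**Remark 1.** We comment on the two algorithms.

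(i) REINFORCE credits every visit to a state. LA-PG credits only the last one, which accounts exactly for returns to that state.

(ii) The feature in LA-PG is not centered, and the noise variance equals the step size. Together, these choices make the step a Bayesian update.

(iii) Steer and LA-PG execute only the current policy. Algorithm 1 also executes the candidate, and its guarantee concerns the policy it returns.

## 4. Theoretical analysis

**Assumption 1.** In every MDP in which $J$ is constant on $\Pi$, we have $J(\pi)=J^*$.

This excludes classes that cannot detect some reward at all. It holds for Gibbs policies with generic features, even when all states share a single parameter (Section 6).

**Assumption 2.** The policy has the form (3), and for each $s$ the features $\phi(s,a)$, $a\in\mathcal A$, are distinct unit vectors.

This covers tabular softmax and normalized action embeddings. The dimension $k\ge2$ may be much smaller than $|\mathcal A|$, and the rewards need not be related to the features.

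**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(a) There is no MDP in which $\pi$ is a trap.*

*(b) Some monotone update with values in $\Pi$ has positive gain in every MDP in which $\Pi$ contains a policy better than $\pi$.*

*(c) There are $c>0$ and an update with values in $\Pi$ such that, in every MDP,*

$$\Gamma\ge c\,\big(J^*-J(\pi)\big)^2.$$

*This update executes only $\pi$, and its expected number of transitions is bounded uniformly over MDPs.*

**Corollary 1.** *Suppose that (a) holds. There is a constant $C$, depending only on $(\Pi,\pi,\rho,\gamma)$, with the following property. For every policy $\widehat\pi$ and all $\epsilon,\delta\in(0,1)$, Algorithm 1 with $n=\lceil8\epsilon^{-2}\log(C/\delta)\rceil$ is monotone and uses at most $n+1$ trajectories in expectation. With probability at least $1-\delta$, its output satisfies*

$$J(\pi')\ge\max\{J(\pi),\,J(\widehat\pi)-\epsilon\}.$$

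**Remark 2.** The exponent 2 in (c) cannot be lowered (Appendix C). The constants $c$ and $C$ come from a compactness argument, and we do not claim that Steer is computationally efficient.

For LA-PG, let $h(s)$ be the probability that an episode of $\pi_\theta$ visits $s$. Let $F_s(y)$ be the value of $s$ after $\theta_s$ is replaced by $\theta_s+y$. Let $Y_s=\eta\phi(s,a)+\sqrt\eta\,\zeta$, where $a$ is the last action taken at $s$ in an episode of $\pi_\theta$ started at $s$. Finally, put

$$\kappa=\frac\eta{1+\eta},\qquad\ell=2+\log\frac1{(1-\gamma)\rho_{\min}}.$$

**Theorem 2.** *Under Assumption 2, for every MDP, every $\theta$ and every $\eta>0$, one iteration of LA-PG has gain*

$$\Gamma(\theta)=\sum_s\mu^{\pi_\theta}(s)\,h(s)\operatorname{Var}F_s(Y_s).\tag{4}$$

*The gain is positive unless $J(\theta)=J^*$, and*

$$\Gamma(\theta)\ge\max\Big\{(1-\gamma)\kappa\,\|\nabla J(\theta)\|^2,\ \frac{(1-\gamma)^3\kappa^2}{36\,\ell}\,\|\nabla^2J(\theta)\|^2\Big\}.\tag{5}$$

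**Corollary 2.** *Under Assumption 2, take $\eta=1$ and $K\ge144\,\ell/((1-\gamma)^3\epsilon^2\delta)$. Then $J(\theta^j)$ is a submartingale. With probability at least $1-\delta$, the output satisfies $\|\nabla J\|\le\epsilon$ and $\|\nabla^2J\|\le\epsilon$.*

**Remark 3.** At a saddle with curvature $\sqrt\epsilon$, LA-PG gains $\Omega(\epsilon)$ in expectation from one trajectory. The analysis of [4] gives $\Omega(\epsilon^{1.5})$ from $\widetilde{\mathcal O}(\epsilon^{-2})$ trajectories. The $\widetilde{\mathcal O}(\epsilon^{-3})$ bounds of [5,6] have curvature tolerance of order $\sqrt\epsilon$, but they cover far more policy classes than Corollary 2.

Stationarity alone is a weak conclusion for Gibbs policies, because nearly deterministic policies are nearly stationary. We do not claim that LA-PG converges to an optimal policy. To combine monotonicity with near-optimality, apply Corollary 1 to the output of any near-optimal learner. Section 6 verifies condition (a) under Assumption 2.

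**Theorem 3.** *(i) Suppose that $|\mathcal S|\ge2$ and that $J$ is replaced by $J_H(\pi)=\mathbb E\sum_{t<H}\gamma^tr(s_t,a_t)$, with $2\le H<\infty$. Then every monotone update returns $\pi$ almost surely in every MDP.*

*(ii) Consider again the return $J$, and let $\theta\mapsto\pi_\theta$ be twice continuously differentiable. Suppose that, at a given $\theta$, no vector $b$ and nonzero $\Sigma\succeq0$ satisfy*

$$\operatorname{tr}\big(\Sigma\,\nabla^2\pi_\theta(a|s)\big)=b^{\mathrm T}\nabla\pi_\theta(a|s)\quad\text{for all }s,a.\tag{6}$$

*Then there is $R>0$ such that every monotone update that moves $\theta$ by at most $R$ returns $\theta$ almost surely in every MDP.*

## 5. Sketch of proofs

This section states the lemmas and explains their roles. Complete proofs are in the appendices. The negative results use the fact that finitely many noisy observations cannot rule out an MDP.

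**Lemma 1.** *Suppose that $0<r_0<1$ and that $P_0(s'|s,a)>0$ whenever $P_1(s'|s,a)>0$. For any update, a set of outputs with probability zero in $(P_0,r_0)$ has probability zero in $(P_1,r_1)$.*

The main step in Theorem 1 is the construction of Steer. Convex duality supplies suitable mixing weights for each kernel. We show that these weights can be chosen as positive rational functions of the kernel, and then sample from them without knowing it.

**Lemma 2.** *Suppose that (a) holds. There are $c_0>0$ and updates* Steer$(s,a,\pm)$*, with values in $\Pi$, whose gains are exactly $\pm c_0A^\pi(s,a)$ in every MDP. They use only one-step trajectories of $\pi$, whose expected number is bounded uniformly over MDPs.*

For Theorem 2, the last action reduces the choice at one state to a bandit problem.

**Lemma 3.** *Fix $s$. There are numbers $q(a)>0$ and $v(a)$, independent of $\pi(\cdot|s)$, with the following property. In an episode started at $s$, the last action taken at $s$ has law $\lambda(a)\propto\pi(a|s)q(a)$, and the conditional mean of $X$ given this action is $v(a)$. Moreover, $J(\pi)=J_0+h(s)V^\pi(s)$, where $J_0$ and $h(s)$ are independent of $\pi(\cdot|s)$, and*

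$$(1-\gamma)h(s)\le\mu^\pi(s)\le h(s).\tag{7}$$

With unit-norm features, the value after a step is the posterior mean of the reward given that step.

**Lemma 4.** *Under Assumption 2, the episode that defines $Y_s$ satisfies $\mathbb E[X\mid Y_s]=F_s(Y_s)$, and*

$$\operatorname{Var}F_s(Y_s)\ge\max\Big\{\kappa\|\nabla F_s(0)\|^2,\ \frac{\kappa^2}4\|\nabla^2F_s(0)\|^2\Big\}.$$

This controls the diagonal blocks of the Hessian. The gradient controls the others.

**Lemma 5.** *Under Assumption 2,*

$$\|\nabla^2J\|\le\max_s\|\nabla^2_{\theta_s}J\|+\frac{4\sqrt\ell}{1-\gamma}\|\nabla J\|.$$

## 6. Examples

We illustrate the results with exact examples in place of numerical experiments. In each, $\Pi$ is a parameter ball of arbitrary positive radius.

**Shared Gibbs Policies.** Let $\pi_\theta(a|s)\propto\exp\langle\theta,\phi(s,a)\rangle$. Suppose that the vectors $\Phi_\sigma=\sum_s\phi(s,\sigma(s))$ are distinct over deterministic policies $\sigma$, as they are for generic features. Write $P_{\pi'}$ for the state transition matrix of $\pi'$. By Cramer's rule, $(J(\pi')-J(\pi))\det(I-\gamma P_{\pi'})$ is affine in each row $\pi'(\cdot|s)$ separately. At $\pi'=\pi_{\theta'}$, it is therefore a positive multiple of

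$$\sum_\sigma e^{\langle\theta',\Phi_\sigma\rangle}\big(J(\sigma)-J(\pi)\big)\det(I-\gamma P_\sigma).$$

Distinct exponentials are linearly independent on every open set. Thus, if $J$ is constant on $\Pi$, every $J(\sigma)$ equals $J(\pi)$. Assumption 1 follows.

**Normalized Features.** Under Assumption 2, condition (a) holds at every $\theta$. By (D.1), $F_s(y)-F_s(0)$ has the sign of

$$N_s(y)=\sum_a\lambda(a)\big(v(a)-F_s(0)\big)e^{\langle y,\phi(s,a)\rangle}.\tag{8}$$

The coefficients sum to zero, and all the exponentials have the same average over any sphere centered at the origin. Hence $N_s$ averages to zero on each such sphere. At a local maximum, $N_s\le0$ near the origin, so $N_s$ vanishes there and $v$ is constant. Then no change at a single state alters $J$, and (1) gives $A^\pi=0$.

Strict saddles do occur in this class. Take one state with features $\pm e_1,\pm e_2$, and reward only $\pm e_1$. Then $J=\cosh\theta_1/(\cosh\theta_1+\cosh\theta_2)$, which has a strict saddle at the origin.

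**Unnormalized Features.** Gibbs policies are known to have spurious local maxima in general [21]. For the class (3), equation (6) gives a polynomial of degree at most two that vanishes at all the features of $s$. Its quadratic part is the diagonal block $\Sigma_{ss}$. If $|\mathcal A|\ge\binom{k+2}2$ and the features are generic, this polynomial must be zero. Every diagonal block then vanishes, so $\Sigma=0$, and Theorem 3(ii) applies at every $\theta$. For $k\ge2$, normalizing these same features makes Theorem 2 apply at every $\theta$.

**Networks with an Idle Unit.** Let the logits at $s$ be $\sum_ju_j\tanh(w_j^{\mathrm T}x_s)$, where $u_j\in\mathbb R^{\mathcal A}$ and the encodings $x_s$ are nonzero and distinct up to sign. If $u_1=0$, then (a) holds, by a familiar argument (cf. [22]).

Indeed, moving $w_1$ does not change the policy. At a local maximum, the gradient in $u_1$ must therefore vanish for all $w$ near $w_1$:

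$$\sum_s\mu^\pi(s,a)A^\pi(s,a)\tanh(w^{\mathrm T}x_s)=0\quad\text{for every }a.$$

The functions $w\mapsto\tanh(w^{\mathrm T}x_s)$ are analytic and linearly independent [23], so $A^\pi=0$. Theorem 1 thus applies with far fewer parameters than states. It applies even when all weights are zero, where every REINFORCE estimate vanishes.

## 7. Conclusion

For nondegenerate policy classes in finite discounted MDPs, exact improvement in expectation is possible precisely when the current policy can never be a suboptimal local maximum. For normalized state-wise Gibbs policies, one trajectory suffices, and the same update handles both slopes and saddles. With a truncated horizon, any update that moves a stationary policy must lose in expectation in some MDP. Explicit bounds on the constants in Theorem 1 remain open.

## Appendix A. Proof of Lemma 1

Condition on the internal randomness of the update. Its decisions and output are then functions of a finite sequence of observed states and rewards, and there are countably many such sequences. The probability of a sequence is a product of initial, transition and reward probabilities. By hypothesis, if this product is positive in $(P_1,r_1)$, it is positive in $(P_0,r_0)$. Summing over the sequences whose output lies in the given set, and integrating over the internal randomness, proves the claim. □

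## Appendix B. Proof of Lemma 2

Let $\mathcal K$ be the compact set of all transition kernels, and let

$$\mathcal E=\Big\{x\in\mathbb R^{\mathcal S\times\mathcal A}:\sum_a\pi(a|s)x(s,a)=0\text{ for all }s\Big\}.$$

This space contains $A^\pi$ and does not depend on the MDP. Let $m(\pi',P)$ be the orthogonal projection of $\mu^{\pi'}/(1-\gamma)$ onto $\mathcal E$. By (1),

$$J(\pi')-J(\pi)=\langle m(\pi',P),A^\pi\rangle.\tag{B.1}$$

Call a function on $\mathcal K$ *regular* if it is a ratio of polynomials whose denominator has no zero on $\mathcal K$. The entries of $m(\pi',\cdot)$ are regular, because $I-\gamma P_{\pi'}$ is always invertible.

**Step 1: finitely many policies suffice.** Take $P\in\mathcal K$ and a unit vector $x\in\mathcal E$. The reward $r=(1+x)/2$ gives $V^\pi\equiv\frac12$ and $A^\pi=(1-\gamma)x/2\ne0$. By (2) and (a), some $\pi'\in\Pi$ has $\langle m(\pi',P),x\rangle>0$.

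This inequality is an open condition on $(P,x)$. By compactness, there are $\pi_1,\dots,\pi_N\in\Pi$ such that every such pair $(P,x)$ satisfies it for some $\pi_i$.

Let $M(P):\mathbb R^N\to\mathcal E$ have columns $m(\pi_i,P)$. The cone generated by these columns is closed. It equals $\mathcal E$, since otherwise a separating vector would contradict the preceding paragraph. In particular, $M(P)$ is onto. Also, for any $z\in\mathcal E$, the equation $M(P)w=z$ has a strictly positive solution: write $z-M(P)\mathbf 1$ as a nonnegative combination of the columns, and add $\mathbf 1$ to the coefficients.

**Step 2: regular positive weights.** Let $z$ be the projection of $\pm e_{s,a}$ onto $\mathcal E$, so that $\langle z,A^\pi\rangle=\pm A^\pi(s,a)$. In an orthonormal basis of $\mathcal E$, define

$$\Lambda(P,w)=w+M^{\mathrm T}(MM^{\mathrm T})^{-1}(z-Mw),\qquad M=M(P).$$

This map is affine in $w$, with regular coefficients. It always solves $M\Lambda=z$, and it fixes every solution.

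If $w_0$ is a positive solution at $P_0$, then $\Lambda(P,w_0)$ is a positive solution for $P$ near $P_0$. Positive solutions form a convex set, so a partition of unity gives a continuous positive solution $w^\circ(P)$ on all of $\mathcal K$.

By the Weierstrass theorem, approximate $w^\circ$ uniformly by a polynomial map $\widetilde w$. Then $w(P)=\Lambda(P,\widetilde w(P))$ is a regular exact solution. It is uniformly close to $\Lambda(P,w^\circ(P))=w^\circ(P)$, so it is positive when the approximation is close enough.

Choose $c_0>0$ such that $c_0\sum_iw_i<1$ on $\mathcal K$ for each of the finitely many targets $z$. Write $c_0w_i=p_i/p$ with polynomials $p_i,p$ and $p>0$ on $\mathcal K$. Put $p_0=p-\sum_{i\ge1}p_i$ and $\pi_0=\pi$. All of $p_0,\dots,p_N$ are strictly positive on $\mathcal K$. By (B.1), returning $\pi_i$ with probability $p_i(P)/p(P)$ has gain

$$c_0\langle M(P)w(P),A^\pi\rangle=\pm c_0A^\pi(s,a).$$

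**Step 3: sampling without knowing the kernel.** Run one-step trajectories of $\pi$, and keep the first $L$ next states observed from each state–action pair. This takes at most $L\sum_{s,a}(\rho(s)\pi(a|s))^{-1}$ trajectories in expectation. Let $L_{sas'}$ be the resulting counts, and let $(L)_j=L(L-1)\cdots(L-j+1)$.

By the formula for multinomial factorial moments, the monomial $\prod P(s'|s,a)^{j_{sas'}}$ has, for $L$ at least its degree, the unbiased estimator

$$\prod_{s,a}\frac{\prod_{s'}(L_{sas'})_{j_{sas'}}}{(L)_{\sum_{s'}j_{sas'}}}.$$

Uniformly over all outcomes, this differs by $\mathcal O(1/L)$ from the monomial evaluated at the empirical kernel, which lies in $\mathcal K$. By linearity, we obtain unbiased estimators $\widehat p_i$ of $p_i(P)$. Since $\min_{\mathcal K}p_i>0$, a sufficiently large fixed $L$ makes every $\widehat p_i$ positive for every outcome.

Let $B$ bound $\sum_i\widehat p_i$ over the finitely many outcomes. Return $\pi_i$ with probability $\widehat p_i/B$. With the remaining probability, repeat with fresh samples. Each round returns $\pi_i$ with probability $p_i(P)/B$, so the final law is exactly $p_i(P)/p(P)$. The expected number of rounds is at most $B/\min_{\mathcal K}p$. □

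## Appendix C. Proof of Theorem 1

**(a) implies (c).** Run one episode of $\pi$. If $X=1$, call Steer$(s_0,a_0,+)$ with fresh samples. Otherwise return $\pi$. By Lemma 2,

$$\Gamma=c_0\sum_{s,a}\rho(s)\pi(a|s)Q^\pi(s,a)A^\pi(s,a)=c_0\sum_{s,a}\rho(s)\pi(a|s)A^\pi(s,a)^2.$$

Equation (1) gives $(1-\gamma)(J^*-J(\pi))\le\max A^\pi$. Hence (c) holds with $c=c_0(1-\gamma)^2\min_{s,a}\rho(s)\pi(a|s)$.

**(c) implies (b).** This is immediate.

**(b) implies (a).** Suppose that $\pi$ is a trap in $(P,r)$. Replacing $r$ by $\frac14+\frac r2$, we may assume $0<r<1$. No policy in $\Pi$ beats $\pi$, so a monotone update must almost surely return a policy in the level set $\{\pi':J(\pi')=J(\pi)\}$.

By Lemma 1, its output lies in the same set when the MDP is $(P,1-r)$. The return in that MDP is $1-J$, so the gain there is zero. However, Assumption 1 gives a policy in $\Pi$ with $J(\pi')<J(\pi)$, and this policy beats $\pi$ in $(P,1-r)$. This contradicts (b). □

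**Proof of Corollary 1.** Put $\Delta=J(\widehat\pi)-J(\pi)$ and $c_1=c_0(1-\gamma)$. By Lemma 2 and (1), the move in line 2 has gain $-c_1\Delta$.

The bits in line 3 have mean $(1+\Delta)/2$. The acceptance probability $\alpha(\Delta)$ is therefore nondecreasing, with $\alpha(0)=\alpha_0$. Since $\beta c_1=(1-\beta)\alpha_0$,

$$\Gamma=-\beta c_1\Delta+(1-\beta)\alpha(\Delta)\Delta=(1-\beta)\big(\alpha(\Delta)-\alpha(0)\big)\Delta\ge0.$$

By Hoeffding's inequality, $\alpha(\Delta)\le e^{-n\epsilon^2/8}$ for $\Delta\le0$, and $1-\alpha(\Delta)\le e^{-n\epsilon^2/8}$ for $\Delta\ge\epsilon$. For $0<\Delta<\epsilon$, both outcomes of the test meet the required bound. As $\beta\le\alpha_0/c_1$, the failure probability is at most $(1+1/c_1)e^{-n\epsilon^2/8}$.

Let $n_0\ge1$ bound the expected number of trajectories used by the move in line 2, and take $C=1+n_0/c_1$. The failure probability is then at most $\delta$. The expected number of trajectories is at most $n+\beta n_0\le n+1$. □

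**The exponent in Remark 2.** Fix $P$ and a unit vector $x\in\mathcal E$, and let $\mathbb E_t$ refer to the reward $\frac12+tx$. Then $\Gamma=t\,\mathbb E_tf(\pi')$, where $f(\pi')=\langle\mu^{\pi'},x\rangle\in[-1,1]$. For small $t>0$, the optimality gap is $t\max f$, with $\max f>0$. Monotonicity gives $\mathbb E_{-t}f\le0$.

If the expected number of transitions is bounded, the chain rule bounds the relative entropy between the observations under $t$ and $-t$ by $\mathcal O(t^2)$. Pinsker's inequality gives $\mathbb E_tf=\mathcal O(t)$, and hence $\Gamma=\mathcal O(t^2)$. □

## Appendix D. Proofs of Lemmas 3–5

**Proof of Lemma 3.** Start an episode with the pair $(s,a)$. Let $q(a)\ge1-\gamma$ be the probability that it ends without returning to $s$. Let $v(a)$ be the conditional mean of $X$ on that event. Neither number depends on $\pi(\cdot|s)$.

Put $\bar q=\sum_a\pi(a|s)q(a)$. The geometric time is memoryless, so an episode starts afresh at each return to $s$. Summing over the number of returns gives

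$$\lambda(a)=\sum_{j\ge0}(1-\bar q)^j\pi(a|s)q(a)=\frac{\pi(a|s)q(a)}{\bar q}.$$

The same sum gives $\mathbb E[X;\text{last action}=a]=\lambda(a)v(a)$.

Splitting an episode from $\rho$ at its first visit to $s$ gives $J=J_0+h(s)V^\pi(s)$, where $J_0$ is the contribution of episodes that avoid $s$. An episode that ends at $s$ must visit $s$, and an episode that visits $s$ ends at that first visit with probability $1-\gamma$. This proves (7). □

**Proof of Lemma 4.** Drop the index $s$ and write $\phi_a=\phi(s,a)$. Lemma 3 gives

$$F(y)=\frac{\sum_a\lambda(a)v(a)e^{\langle y,\phi_a\rangle}}{\sum_a\lambda(a)e^{\langle y,\phi_a\rangle}}.\tag{D.1}$$

Because $\|\phi_a\|=1$, the density of $Y$ given $a$ is

$$(2\pi\eta)^{-k/2}\exp\Big(-\frac{\|y\|^2}{2\eta}-\frac\eta2\Big)e^{\langle y,\phi_a\rangle}.$$

The posterior of $a$ given $Y=y$ is thus proportional to $\lambda(a)e^{\langle y,\phi_a\rangle}$. Given $a$, the variables $X$ and $Y$ are independent. Hence $\mathbb E[X\mid Y]=F(Y)$, and every square-integrable $\psi(Y)$ satisfies

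$$\operatorname{Cov}\big(F(Y),\psi(Y)\big)=\operatorname{Cov}\big(v(a),\mathbb E[\psi(Y)\mid a]\big).\tag{D.2}$$

Fix a unit vector $u$. Put $\bar\phi=\sum_a\lambda(a)\phi_a$ and $x=\langle u,\phi_a-\bar\phi\rangle$. Then $\mathbb Ex=0$, $\mathbb Ex^2\le1$ and $|x|\le2$, so $\mathbb Ex^4\le4$. Expanding $F(tu)-F(0)=\mathbb E[(v-\mathbb Ev)e^{tx}]/\mathbb E[e^{tx}]$ at $t=0$ gives

$$u^{\mathrm T}\nabla F(0)=\operatorname{Cov}(v,x),\qquad u^{\mathrm T}\nabla^2F(0)u=\operatorname{Cov}(v,x^2).$$

Given $a$, the variable $Z=\langle u,Y-\eta\bar\phi\rangle$ has law $\mathcal N(\eta x,\eta)$. By (D.2),

$$\operatorname{Cov}(F(Y),Z)=\eta\,u^{\mathrm T}\nabla F(0),\qquad\operatorname{Cov}(F(Y),Z^2)=\eta^2u^{\mathrm T}\nabla^2F(0)u.$$

Moreover, $\operatorname{Var}Z\le\eta(1+\eta)$ and

$$\operatorname{Var}(Z^2)=2\eta^2+4\eta^3\mathbb Ex^2+\eta^4\operatorname{Var}(x^2)\le4\eta^2(1+\eta)^2.$$

Applying the Cauchy–Schwarz inequality to each covariance and maximizing over $u$ proves both bounds. □

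**Proof of Lemma 5.** Let $G=(I-\gamma P_\pi)^{-1}$ and $g=\rho^{\mathrm T}G$, so that $g(s)=\mu^\pi(s)/(1-\gamma)$. Fix a unit vector $u=(u_s)_s$, and let $\partial_s$ denote differentiation of the block $\theta_s$ along $u_s$.

Differentiating the Bellman equation once gives $\partial_{s'}V=b_{s'}Ge_{s'}$ for a scalar $b_{s'}$. Thus $\partial_{s'}J=g(s')b_{s'}$. For $s\ne s'$, differentiating again gives

$$\partial_s\partial_{s'}J=\gamma\,g\big[(\partial_sP_\pi)\partial_{s'}V+(\partial_{s'}P_\pi)\partial_sV\big].$$

Only row $s$ of $\partial_sP_\pi$ is nonzero. Since $|\partial_s\pi(a|s)|\le2\|u_s\|\pi(a|s)$, that row is bounded entrywise in absolute value by $2\|u_s\|P_\pi(s,\cdot)$. Also, $\gamma P_\pi G=G-I$. With $D(s,s')=g(s)G(s,s')/g(s')$, it follows that

$$\sum_{s\ne s'}|\partial_s\partial_{s'}J|\le4\sum_{s'}|\partial_{s'}J|\sum_sD(s,s')\|u_s\|.\tag{D.3}$$

We bound $D$ in two ways. The entries of $G$ and $g$ are expected numbers of visits in an episode. Counting only from the first visit to $s$ onward gives $h(s)G(s,s')\le g(s')$. Together with (7), this yields $D(s,s')\le1/(1-\gamma)$.

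Next, $G^2=\sum_t(t+1)\gamma^tP_\pi^t$. Writing $p=\mu^\pi(s')\ge(1-\gamma)\rho_{\min}$, we obtain

$$\sum_sD(s,s')=\mathbb E[T+1\mid s_T=s']\le\frac1p\sum_{j\ge0}\min\{\gamma^j,p\}\le\frac{2+\log(1/p)}{1-\gamma}\le\frac\ell{1-\gamma}.$$

Here the sum over $j$ is split at $\lceil\log(1/p)/(1-\gamma)\rceil$.

The two bounds give $\sum_sD(s,s')^2\le\ell/(1-\gamma)^2$. Since $\sum_{s'}|\partial_{s'}J|\le\|\nabla J\|$, the right side of (D.3) is at most $4\sqrt\ell\,\|\nabla J\|/(1-\gamma)$. The diagonal blocks contribute at most $\max_s\|\nabla^2_{\theta_s}J\|$ to $|u^{\mathrm T}\nabla^2J\,u|$. □

## Appendix E. Proof of Theorem 2

The selected state $s$ has law $\mu^{\pi_\theta}$. Given $s$, the trajectory from time $T_1$ onward is an episode started at $s$. By Lemma 3, the return changes by $h(s)X(F_s(Y_s)-F_s(0))$.

Lemma 4 gives $\mathbb EF_s(Y_s)=\mathbb EX=F_s(0)$. Therefore

$$\mathbb E\big[X(F_s(Y_s)-F_s(0))\big]=\mathbb E\big[F_s(Y_s)(F_s(Y_s)-F_s(0))\big]=\operatorname{Var}F_s(Y_s),$$

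which proves (4).

Suppose that $\Gamma(\theta)=0$. Each $Y_s$ has a positive density, so each $F_s$ is constant, and the function (8) vanishes identically. The features are distinct, so $v$ is constant at each state. No change at a single state then alters $J$, and (1) and (2) give $J(\theta)=J^*$.

By (7), $\Gamma\ge(1-\gamma)\sum_sh(s)^2\operatorname{Var}F_s(Y_s)$. Lemma 3 gives $\nabla_{\theta_s}J=h(s)\nabla F_s(0)$ and $\nabla^2_{\theta_s}J=h(s)\nabla^2F_s(0)$. Lemma 4 now yields

$$\|\nabla J\|^2\le\frac\Gamma{(1-\gamma)\kappa},\qquad\max_s\|\nabla^2_{\theta_s}J\|^2\le\frac{4\Gamma}{(1-\gamma)\kappa^2}.$$

Substituting into Lemma 5, and using $\kappa\le1\le\ell$, gives $\|\nabla^2J\|\le6\sqrt{\ell\,\Gamma}/((1-\gamma)^{3/2}\kappa)$. This proves (5). □

**Proof of Corollary 2.** The submartingale property follows from (4). Since $0\le J\le1$, we have $\sum_{j<K}\mathbb E\,\Gamma(\theta^j)\le1$. By Markov's inequality, the output has $\Gamma\le1/(K\delta)$ with probability at least $1-\delta$. Apply (5) with $\kappa=\frac12$. □

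## Appendix F. Proof of Theorem 3

**(i)** Fix $(s,a)$, and put $x_0=\pi(a|s)\in(0,1)$. We construct an MDP in which $J_H(\pi')$ depends only on $x=\pi'(a|s)$ and has its unique maximum at $x_0$.

For small $\xi\ge0$, let the next state be $s$ with probability $1-\xi$ after $(s,a)$, and with probability $\xi$ after every other pair. Spread the remaining mass uniformly over the other states. Then

$$W_\xi(x)=\sum_{t<H}\gamma^t\,\mathbb P(s_t=s),\qquad U_\xi(x)=(1-\gamma x)W_\xi(x)$$

are polynomials in $(\xi,x)$. At $\xi=0$,

$$W_0=\rho(s)\sum_{t<H}(\gamma x)^t,\qquad U_0=\rho(s)\big(1-(\gamma x)^H\big).$$

Since $U_0'(x_0)\ne0$, for small $\xi$ we may define $\tau_\xi=W_\xi'(x_0)/U_\xi'(x_0)$ and $f_\xi=W_\xi-\tau_\xi U_\xi$. By construction, $f_\xi'(x_0)=0$.

In the variable $z=(\gamma x)^H$, the function $f_0$ is $\rho(s)\sum_{t<H}z^{t/H}$ plus an affine function. Because $H\ge2$, its second derivative is negative for $z>0$. Thus $x_0$ is the unique maximizer of $f_0$ on $[0,1]$, and $f_0''(x_0)<0$. As $f_\xi\to f_0$ in $C^2[0,1]$ and $f_\xi'(x_0)=0$, the point $x_0$ remains the unique maximizer for small $\xi>0$. Fix such a $\xi$.

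Set $r=\frac12$ outside $s$, and set

$$r(s,a')=\tfrac12+\omega\big(1-\tau_\xi+\gamma\tau_\xi\mathbf 1\{a'=a\}\big),$$

with $\omega>0$ small enough that $0<r<1$. Then $J_H$ equals a constant plus $\omega f_\xi(x)$. In this MDP, a monotone update must have $\pi'(a|s)=x_0$ almost surely. All transition probabilities are positive, so Lemma 1 extends this conclusion to every MDP. The pair $(s,a)$ was arbitrary, so $\pi'=\pi$ almost surely.

**(ii)** For $x\in\mathbb R^{\mathcal S\times\mathcal A}$, put $f_x(\theta')=\sum_{s,a}x(s,a)\pi_{\theta'}(a|s)$. Consider the linear space of symmetric matrices

$$\mathcal L=\{\nabla^2f_x(\theta):\nabla f_x(\theta)=0\}.$$

Suppose that $\mathcal L$ contains no negative definite matrix. Separation gives a nonzero $\Sigma\succeq0$ orthogonal to $\mathcal L$. The functional $x\mapsto\operatorname{tr}(\Sigma\nabla^2f_x(\theta))$ then vanishes on the kernel of $x\mapsto\nabla f_x(\theta)$. It therefore equals $b^{\mathrm T}\nabla f_x(\theta)$ for some $b$. This is (6), contrary to the hypothesis.

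Hence some $f_x$ has a strict local maximum at $\theta$. Choose $R$ so that $\theta$ is its unique maximizer on the ball of radius $R$. Take $P(\cdot|s,a)=\rho$ and $r(s,a)=\frac12+\omega x(s,a)/\rho(s)$, with $\omega>0$ small. Then $J=\frac12+\omega f_x$, so a monotone update confined to the ball returns $\theta$ almost surely. Lemma 1 extends this conclusion to every MDP. □
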